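# Limits of Markov Stability Certificates for Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stability certificates for Gaussian process (GP) dynamics are commonly computed for a Markov chain that redraws the model error at every step, although the unknown dynamics is a single function. We determine how small the certified failure probability $\lambda$ must be before it guarantees safety for that function. We consider a Lipschitz closed loop without process noise, predictive standard deviations of order $\sigma$, and a ball of radius $r\sigma$ around a target equilibrium, with $r$ large. In state dimension $D$, suppose that $\log(1/\lambda)$ exceeds a suitable multiple of $r$ for $D=1$, of $r^2/\log^2 r$ for $D=2$, or of $r^2$ for $D\ge3$. Then the trajectory from the target stays in the ball under all model errors of order $\sigma$.

All three orders are optimal. For any $\delta>0$ and any fully actuated GP model whose error varies sufficiently slowly over the ball, we construct a smooth controller that is certified at these orders and has asymptotically stable mean dynamics. Yet the state leaves the ball for good with posterior probability at least $1-\delta$. The controller gain is bounded independently of $r$, except for $D=2$, where it is $O(\log^2 r)$.

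**Keywords:** Stability, Learning Control, Gaussian Process, Robustness, Lower Bounds

## 1. Introduction

Gaussian processes (GPs) are popular forward models in learning control because they report their own uncertainty. Vinogradska et al. (2017) turned this uncertainty into stability guarantees. They construct stability regions for the GP mean, bound the probability of missing a target region at a finite horizon, and prove convergence to a limiting distribution.

Their probabilistic guarantees concern a Markov chain that draws a fresh model error in every step. The plant, however, is one fixed function, so the error at a given state is the same on every visit. In their outlook, they ask how disturbances and model quality affect the guarantees.

In this paper, we determine how far such a guarantee can be strengthened into a statement about a fixed function. Let the target region have radius $R$, let the predictive standard deviations be of order $\sigma$, and put $r=R/\sigma$. The answer is governed by

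$$
\Psi_D(r)=\begin{cases} r, & D=1,\\ r^2/\log^2 r, & D=2,\\ r^2, & D\ge 3.\end{cases}
$$

For Lipschitz closed loops started at the target, a failure probability below $\exp(-C\Psi_D(r))$ implies safety under all errors of order $\sigma$ (Theorems 6 and 7). For fully actuated models with slowly varying error, a failure probability of $\exp(-c\Psi_D(r))$ is compatible with failure of all but a prescribed fraction of the posterior samples (Theorem 10).

No controller achieves an exponent above $(1/2+o(1))r^2$. Thus, for large $r$, every certificate of the best possible order is trustworthy in dimensions one and two, while in dimension three it need not be. For $D\ge3$, we exhibit a squared exponential GP with $N$ training points whose certified failure probability is $\exp(-N^{1-o(1)})$ at every horizon, although 99% of its posterior samples fail (Theorem 11). All probabilities refer to the exact chain, so better numerical integration cannot close this gap.

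After reviewing related work and stating the problem, we collect our tools in Section 2. Section 3 proves the positive results, and Section 4 constructs the matching examples. Section 5 treats a concrete GP, and Section 6 concludes.

### 1.1 Related Work

Hewing et al. (2020) point out the independence assumption in this type of analysis. They and Ridderbusch et al. (2023) show on scalar examples that it underestimates the spread of trajectories, and they propose predictions that retain the correlations. Other approaches treat the model error as a bounded disturbance, using uniform error bounds (Berkenkamp et al., 2017; Lederer et al., 2019). We know of no earlier result that determines when a Markov certificate implies a guarantee of the latter kind.

A qualitative version of this question is classical in dynamical systems. Small Gaussian noise is governed by the sum of squared perturbations, called the action (Freidlin and Wentzell, 2012). Robustness is governed by the largest perturbation. Fathi et al. (2009, Theorem 1.6) prove that the two resulting notions of recurrence agree for $C^2$ flows on compact manifolds of dimension at most two, and of dimension three under further conditions. They use a lemma of Ferry (1976), which is related to Sard's theorem for $C^{1,1}$ functions (Bates, 1993). In the other direction, Whitney (1935) and Mather (2004) obtain counterexamples from fractal arcs.

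We owe both the special role of the plane and the use of a fractal arc to this literature. Its results concern a fixed system in the limit of vanishing perturbations. We add bounds at a given noise level that are uniform over closed loops, the sharp factor $\log^2 r$, and examples in which a typical posterior sample causes the escape.

### 1.2 Problem Statement

Let $f\colon\mathbb R^D\times\mathbb R^F\to\mathbb R^D$ be drawn from a GP posterior with continuous sample paths, independent outputs, mean $\mu$ and standard deviations $s_1,\dots,s_D$. For a controller $\pi$, write $m(x)=\mu(x,\pi(x))$ and $S(x)=\operatorname{diag}_j s_j(x,\pi(x))$. We compare three systems:

$$
\begin{aligned}
&\text{mean dynamics:} && x_{t+1}=m(x_t),\\
&\text{resampled dynamics:} && X_{t+1}=m(X_t)+S(X_t)\xi_t,\\
&\text{sample dynamics:} && Y_{t+1}=f(Y_t,\pi(Y_t)).
\end{aligned}
$$

The $\xi_t$ are independent standard normal vectors, whereas $f$ is drawn once. The first two systems are those of Vinogradska et al. (2017). There is no separate process noise.

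We write $B(x,\varepsilon)$ for an open Euclidean ball and $B_R=B(0,R)$. The target is the origin and the target region is $Q=B_R$. We ask when bounds on $\mathbb P\{X_t\notin Q\}$ force $Y_t$ to stay in $Q$. Positive constants $c,C$ may change from line to line, and depend only on $D$ unless stated otherwise.

## 2. Preliminaries

We first recall some facts about GP regression. We then solve the packing problem from which $\Psi_D$ arises.

### 2.1 Gaussian Process Regression

Consider a zero-mean prior with kernel $k$, where $k(z,z)=1$, and $N$ inputs $z_i$ with noise variance $\sigma_n^2>0$ (Rasmussen and Williams, 2006). On the reproducing kernel Hilbert space $\mathcal H$, let

$$
\Sigma=\sigma_n^2\Big(\sigma_n^2 I+\sum_i k(\cdot,z_i)\otimes k(\cdot,z_i)\Big)^{-1}.
$$

A bounded linear functional $\psi$ has posterior variance $\langle\psi,\Sigma\psi\rangle$. We use three standard facts.

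* **(F1)** This variance is at most the prior mean squared error of any linear estimator based on the noisy observations.
* **(F2)** The posterior variance of a function value is at least $\sigma_n^2/(\sigma_n^2+N)$, since the sum above has norm at most $N$.
* **(F3)** If the targets are exact values of $f^*\in\mathcal H$, then $f^*-\mu=\Sigma f^*$. Hence $|\psi(f^*-\mu)|\le\|f^*\|_{\mathcal H}\langle\psi,\Sigma\psi\rangle^{1/2}$.

### 2.2 Spread Sequences

**Definition 1** *Points $p_1,\dots,p_n\in\mathbb R^D$ form a* spread sequence *if $|p_i-p_j|^2\ge|i-j|$ for all $i,j$.*

In a disk of radius $r$, a volume argument gives $n=O(r^2)$. Ferry's lemma and compactness improve this to $o(r^2)$. The next two lemmas find the exact order.

**Lemma 2** *A spread sequence in a ball of radius $r\ge3$ has at most $C\Psi_D(r)$ points.*

**Proof** For $D=1$, the points are $1$-separated. For $D\ge3$, use $n-1\le|p_n-p_1|^2$. Let $D=2$.

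Call a finite set $P$ *labelled* if there is an injective $w\colon P\to\mathbb Z$ with $|w(p)-w(q)|\le|p-q|^2$. This property passes to subsets and translates. Let $d_k$ be the maximum of $|P|/4^k$ over labelled sets $P\subset[0,2^k)^2$. We show that

$$
d_{2k}\le\max\{d_k/4,\;C/k^2\}\qquad(k\ge12).\tag{1}
$$

Then $k^2d_k$ is bounded along powers of two. Choose such a $k$ with $k\le\log_2r<2k$, and cover the disk by $O(r^2/4^k)$ squares of side $2^k$. This gives the lemma.

To prove (1), suppose that $d:=d_{2k}>d_k/4$. Let $P\subset\Omega=[0,4^k)^2$ be labelled, with $|P|=d|\Omega|$. Divide $\Omega$ into *cells* of side $2^k$, and distribute one unit of mass for each $p\in P$ uniformly over its cell. The resulting measure $\nu$ has density at most $d_k<4d$.

*Choice of scale.* Put $\rho(x)=1+\operatorname{dist}(x,P)$ and $h_G=\rho\,\mathbf 1\{\rho\le G\}$. The sum of $h_G(x)/G$ over all powers of two $G$ is at most $2$. There are at least $k/4$ such values in $[2^{k+3},2^{3k/2}]$, so one of them satisfies

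$$
\int_\Omega h_G\le 8G|\Omega|/k.\tag{2}
$$

Let $b$ be the power of two with $2^{-12}kG<b\le2^{-11}kG$. Since $b\le4^k$, we can tile $\Omega$ by *blocks* of side $b$. For $x,y$ in one block, let $J(x,y)$ be the integral of $h_G$ along the path that runs horizontally from $x$ and then vertically to $y$. Call the pair *good* if $J(x,y)<G^2/4$.

*Good pairs have close labels.* Let $(x,y)$ be good, with $x$ in the cell of $p\in P$ and $y$ in the cell of $q\in P$. Then $\rho(x)\le G/2$. If $\rho$ reached $G$ on the path, the stretch of length $G/2$ before the first such point would contribute at least $G^2/4$ to $J$. Hence $\rho<G$ on the whole path.

Place points $z_0=x,z_1,\dots,z_l=y$ on the path, with arclength $\rho(z_i)/2$ from $z_i$ to $z_{i+1}$, except that the last step may be shorter. Each full step contributes at least $\rho(z_i)^2/4$ to $J$. If $p_i\in P$ is nearest to $z_i$, then $|p_i-p_{i+1}|\le3\rho(z_i)$. Also $|p-p_0|\le G$ and $|q-p_l|\le G$. Therefore

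$$
|w(p)-w(q)|\le36J(x,y)+9G^2+2G^2\le20G^2 .
$$

Since $w$ is injective, the good pairs have $\nu\otimes\nu$-mass at most $41G^2|P|$.

*Most pairs are good.* By the Cauchy–Schwarz inequality, the pairs in a common block have mass at least $d^2|\Omega|b^2$. On each block $B$, bounding the two segments by a full row and a full column gives $\iint_{B\times B}J\le2b^3\int_Bh_G$. By (2) and Markov's inequality, the pairs in a common block that are not good have mass at most

$$
(4d)^2\cdot\frac4{G^2}\cdot2b^3\cdot\frac{8G|\Omega|}{k}\le\frac12d^2|\Omega|b^2 .
$$

Thus $\frac12d^2|\Omega|b^2\le41G^2d|\Omega|$, so $d\le82G^2/b^2\le C/k^2$. ■

For the converse, we also need consecutive points to be close together.

**Lemma 3** *Let $D\ge2$. There is $A=A(D)\ge1$ such that for every $R\ge3$ there are points $q_0=0,q_1,\dots,q_n\in\mathbb Z^D$ with*

$$
\sqrt{|i-j|}\le|q_i-q_j|\le\Lambda\sqrt{|i-j|},\qquad|q_{i+1}-q_i|\le A,
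$$

*where $\Lambda=A\log R$ for $D=2$ and $\Lambda=A$ otherwise. Moreover, $q_n$ is the first point of norm at least $R+1$.*

**Proof** It suffices to find arbitrarily long sequences $v_i\in\mathbb R^D$ with

$$
c\sqrt{|i-j|}\le|v_i-v_j|\le C\sqrt{|i-j|},\tag{3}
$$

allowing an extra factor $\log(2+|i-j|)$ on the right if $D=2$. We then move $v_0$ to the origin, scale by $(1+\sqrt D)/c$, and round to the lattice. The lower bound forces the norm to reach $R+1$ within $O(R^2)$ steps, and we stop there.

Assouad (1983, Section 4) proves that $([0,1],|\cdot|^\alpha)$ has a bi-Lipschitz embedding into $\mathbb R^D$ whenever $1/D<\alpha<1$. For $D\ge3$, take such an embedding $\psi$ with $\alpha=1/2$ and put $v_i=\sqrt M\,\psi(i/M)$ for $0\le i\le M$.

For $D=2$, we adapt the triangle construction of Knopp (1917). Put $\theta_k=1/(k+2)$ and $\alpha_k=\pi/4-\theta_k$. A *level-$k$ triangle* is isosceles with base angles $\alpha_k$ and base length $b_k$, where $b_0=1$ and $b_k=2b_{k-1}\cos\alpha_k$. Since $2\cos\alpha_k=\sqrt2(1+\theta_k+O(\theta_k^2))$,

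$$
b_k\asymp(k+2)2^{k/2}.
$$

Start with one triangle of arbitrarily high level. Recursively replace each triangle by the two triangles of the next lower level erected inward on its legs. Since $\alpha_{k-1}<\alpha_k<\pi/2-\alpha_k$, the children lie in their parent, on opposite sides of its altitude. The bases at level zero form a polygon $v_0,v_1,\dots$ with unit edges. The vertices in a dyadic index interval of length $2^k$ lie in a level-$k$ triangle, whose diameter is $b_k$. This proves the upper bound in (3).

For the lower bound, let $j-i\ge2$. Take the smallest dyadic interval containing $[i,j]$, with level $k$ and midpoint $i_0$. Then $i<i_0<j$, and $v_{i_0}$ is the apex of the corresponding triangle. By symmetry, assume $i_0-i\ge j-i_0$.

For $l<k$, let $\triangle_l$ be the triangle of the interval $[i_0-2^l,i_0]$. Let $\omega_l$ be the angle at $v_{i_0}$ between $\triangle_l$ and the altitude of the level-$k$ triangle. Then $\omega_{k-1}=\theta_k+\theta_{k-1}$. Successive triangles share alternately the side nearer to this altitude and the side farther from it. Hence, for $l\le k-2$,

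$$
\omega_l=\begin{cases}\omega_{l+1},&k-l\text{ even},\\ \omega_{l+1}+\theta_l-\theta_{l+1},&k-l\text{ odd}.\end{cases}
$$

As $\theta_l-\theta_{l+1}\ge(\theta_l-\theta_{l+2})/2$, induction gives $\omega_l\ge\theta_l/2$ for odd $k-l$. Thus $\omega_l\ge\theta_l/4$ for all $l<k$.

Choose $l$ minimal with $2^l\ge i_0-i$. Then $v_i\in\triangle_l$ and $|v_i-v_{i_0}|\ge b_l/2$, because for $l\ge1$ the point $v_i$ lies in the child farther from $v_{i_0}$. The level-$k$ altitude separates $v_i$ from $v_j$, so

$$
|v_i-v_j|\ge\tfrac12b_l\sin(\theta_l/4)\ge c\,2^{l/2}\ge c\sqrt{(j-i)/2}.\qquad■
$$

## 3. Certificates That Transfer

In this section, we show that a sufficiently strong certificate excludes every escape under bounded model errors.

### 3.1 Stability Notion

**Definition 4** *A point $x_0\in Q$ is* $(\lambda,T)$-certified *if the resampled dynamics started at $x_0$ satisfies $\mathbb P\{X_t\notin Q\}\le\lambda$ for all $t\le T$. It is* $\eta$-robust up to time $T$ *if every sequence that starts at $x_0$ and satisfies $|x_{t+1}-m(x_t)|\le\eta$ stays in $Q$ up to time $T$.*

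The first notion is the finite time stability of Vinogradska et al. (2017, Definition 9). The second implies safety for every posterior sample, and every physical plant, whose closed loop is within $\eta$ of $m$ on $Q$.

Throughout this section, we assume that on $B_{R+\sigma}$ the map $m$ is $L$-Lipschitz and the diagonal entries of $S$ lie in $[\sigma,\kappa\sigma]$. We consider errors of size

$$
\eta=\beta\sigma,\qquad\text{where }\beta\ge\sqrt{\log(\kappa(3+L))}>1.\tag{4}
$$

Looking only at the first coordinate shows that $\mathbb P\{X_1\notin Q\}\ge\mathbb P\{\mathcal N(0,1)\ge r\}$. So no certificate with $T\ge1$ has an exponent above $(1/2+o(1))r^2$.

### 3.2 Proof Sketch

Suppose that some disturbed trajectory leaves $Q$. The resampled chain can follow it, but loses a factor in probability at each step. It can also take shortcuts, at a cost quadratic in their length. If even the cheapest route is expensive, the trajectory contains a long spread sequence. Lemma 2 limits the length of that sequence, regardless of how long the escape takes.

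### 3.3 Correctness of the Transfer

Put $\varepsilon=\sigma/(1+L)$.

**Lemma 5** *Let $x\in Q$, $|x'-m(x)|\le\eta$ and $y\in\mathbb R^D$. From every point of $B(x,\varepsilon)$, the resampled dynamics enters any prescribed half of $B(y,\varepsilon)$ in one step with probability at least*

$$
\exp\Big(-\tfrac12\big(|y-x'|/\sigma+2\beta\big)^2-C\beta^2\Big).
$$

**Proof** For $X\in B(x,\varepsilon)$ and $y'\in B(y,\varepsilon)$, we have $|y'-m(X)|\le|y-x'|+\eta+\sigma$. Hence the transition density is at least $(2\pi\kappa^2\sigma^2)^{-D/2}\exp(-\frac12(|y-x'|/\sigma+2\beta)^2)$. Multiplying by the volume of the half ball leaves the prefactor $c(\kappa(1+L))^{-D}$, which is at least $e^{-C\beta^2}$ by (4). ■

**Theorem 6** *Under the assumptions of Section 3.1, let $D\le2$ and $\beta\le r/3$. Put $n=C\Psi_D(r/\beta)$ for a sufficiently large absolute constant $C$. If $x_0$ is $(\lambda,T)$-certified with $\lambda<e^{-\beta^2n}$, then it is $\beta\sigma$-robust up to time $T$. If also $T\ge n$, it is $\beta\sigma$-robust for all time.*

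**Proof** Suppose that $x_0,\dots,x_M$ satisfies $|x_{t+1}-m(x_t)|\le\eta$ and first leaves $Q$ at time $M$. For $0\le i<M$ and $1\le j\le M$, give the edge $i\to j$ the cost

$$
\operatorname{cost}(i,j)=1+|x_j-x_{i+1}|^2/\eta^2 .
$$

Let $w(j)$ be the least cost of a path from $0$ to $j$, and let $V=w(M)$. As $\operatorname{cost}(i,i+1)=1$, we have $w(M-1)\ge V-1$.

For each integer $k$ with $0\le2k<V-1$, let $i_k$ be the first index with $w(i_k)>2k$. Then $1\le i_k<M$. For $k<l$,

$$
2l<w(i_l)\le w(i_k-1)+\operatorname{cost}(i_k-1,i_l)\le2k+1+|x_{i_l}-x_{i_k}|^2/\eta^2 .
$$

Thus the points $x_{i_k}/\eta$ form a spread sequence in $B_{r/\beta}$. Lemma 2 gives $V\le C'\Psi_D(r/\beta)$.

A cheapest path from $0$ to $M$ repeats no vertex, and each edge costs at least $1$. It therefore has $t\le\min\{M,V\}$ edges. Apply Lemma 5 to each edge $i\to j$, with $x=x_i$, $x'=x_{i+1}$ and $y=x_j$. Each step has probability at least $\exp(-C'\beta^2\operatorname{cost}(i,j))$. In the last step, choose a half ball outside the convex set $Q$. The Markov property gives

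$$
\mathbb P\{X_t\notin Q\}\ge e^{-C'\beta^2V}\ge e^{-\beta^2n}
$$

for some $t\le\min\{M,n\}$. This contradicts the certificate if $M\le T$ or $n\le T$. ■

In particular, let $\lambda\le e^{-vr^2}$ for a fixed $v\in(0,1]$, and let $r$ be large in terms of $v,\kappa,L$. Theorem 6 then gives the robustness margin $cvR$ on the line and $Re^{-C/\sqrt v}$ in the plane. These margins do not shrink with $\sigma$.

In higher dimensions, a single shortcut already gives the optimal order.

**Theorem 7** *Under the assumptions of Section 3.1, let $D$ be arbitrary and $m(0)=0$. If the origin is $(\lambda,2)$-certified with $\lambda<\exp(-(r/2+2\beta)^2-C\beta^2)$, then it is $\beta\sigma$-robust for all time.*

**Proof** Given an escaping sequence, let $i$ be the first index with $|x_{i+1}|\ge R/2$. Then $|x_i|<R/2$, and some $y\notin Q$ has $|y-x_{i+1}|\le R/2$. Apply Lemma 5 to move from the origin to $B(x_i,\varepsilon)$, and again to move from there to the outer half of $B(y,\varepsilon)$. The product of the two probabilities exceeds $\lambda$. ■

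## 4. Certificates That Do Not Transfer

We now show that the orders in Theorems 6 and 7 cannot be improved. We first design a closed loop and then realize it with a controller.

### 4.1 Construction Sketch

Join the points of Lemma 3 to a curve from the origin to the outside of $Q$. If the state lies at a moderate offset from $q_i$, the controller aims at $q_{i+1}$. Otherwise, it aims a fixed large number of steps back along the curve.

A typical posterior sample produces a moderate offset everywhere, so it advances in every step. Resampled errors occasionally miss this range, which is enough to create a backward drift. They cannot cheaply skip ahead, because gaining $j$ indices takes a jump of length $\sqrt j$. The mean dynamics produces no offset and returns to the origin.

To keep the gain small, states far from the curve aim at an averaged version of it, as in the extension of Beurling and Ahlfors (1956). The resampled chain is analyzed by a standard drift argument (Meyn and Tweedie, 2009).

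### 4.2 Correctness of the Construction

**Lemma 8** *Let $D\ge1$, $0<a\le1/8$ and $0<\sigma_0\le1$. There are $c,C$, depending only on these parameters, such that for every $R\ge C$ there is a smooth map $g\colon\mathbb R^D\to B_{3R/2}$ with the following properties.*

1. *Its Lipschitz constant is at most $C$, or $C\log^2R$ if $D=2$. It vanishes near the origin and outside $B_{3R/2}$. Every orbit reaches the origin in finitely many steps.*
2. *Let $X_{t+1}=g(X_t)+S(X_t)\xi_t$, where $S$ is measurable and diagonal with entries in $[\sigma_0,1]$. Then $\mathbb P\{|X_t|\ge R\}\le Ce^{-c\Psi_D(R)}$ for all $t$ if $X_0=0$, and for all $t\ge CR^2$ if $|X_0|\le2R$.*
3. *Let $Y_0=0$ and $Y_{t+1}=g(Y_t)+e_t$ with $|e_t|\le1/8$. Suppose each coordinate of $e_t$ has absolute value at least $2a$ and a sign independent of $t$. Then $|Y_t|\ge R$ for all $t\ge CR^2$.*

**Proof** *The case $D=1$.* Take the odd extension of

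$$
x\mapsto\min\{(x-3a/4)_+,\;R,\;3(3R/2-1-x)_+\},\qquad x\ge0,
$$

and mollify it with a symmetric kernel of radius $a/4$. The result satisfies $|g(x)|\le\min\{(|x|-a/2)_+,R\}$, and Property 1 follows. On $[0,R+1]$ we have $g(x)\ge\min\{x-a,R\}$. Positive errors thus give $\min\{Y_t+a,R\}\le Y_{t+1}\le R+1$, which proves Property 3 by symmetry. With $\theta=a/2$,

$$
\mathbb E[\cosh\theta X_{t+1}\mid X_t]\le e^{\theta^2/2}\cosh\theta g(X_t)\le e^{-\theta^2/2}\cosh\theta X_t+e^{\theta^2/2}.
$$

Iteration and Markov's inequality give Property 2. From now on, let $D\ge2$.

*The curve.* Take the points of Lemma 3. On $[i,i+1]$, let $\gamma$ run at constant speed along a shortest lattice path from $q_i$ to $q_{i+1}$. Extend $\gamma$ by constants outside $[0,n]$. After enlarging $A$ and $\Lambda$ by a factor depending only on $D$,

$$
\begin{aligned}
|\gamma(s)-\gamma(t)|&\le\Lambda\min\{|s-t|,\sqrt{|s-t|}\} &&(s,t\in\mathbb R),\\
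|s-t|&\le A\big(1+|\gamma(s)-\gamma(t)|^2\big) &&(s,t\in[0,n]).
\end{aligned}\tag{5}
$$

The curve lies in $B_{R+A}$. It also lies in the set $H$ of points with at least one integer coordinate.

*The Lyapunov function.* Let $\rho(x)$ be the distance from $x$ to the curve, and put

$$
W(x)=\min_{t\in[0,n]}\big(t+4A|x-\gamma(t)|^2\big).
$$

The definition and (5) give

$$
\begin{aligned}
W(\gamma(t)+e)&\le t_++4A|e|^2 &&(t\in\mathbb R),\\
W(q_i+e)&\ge i-2A &&(|e|\le1/3),\\
W(x)&\ge|x|^2/(2\Lambda^2).
\end{aligned}\tag{6}
$$

Let $t^*$ attain the minimum, and put $\rho^*=|x-\gamma(t^*)|$. Comparing with a nearest point of the curve and using (5) yields

$$
4A\rho^{*2}\le A(1+2\rho^{*2}+2\rho^2)+4A\rho^2 .
$$

Hence $\rho^*\le1+2\rho$, and the local Lipschitz constant of $W$ is at most $8A(1+2\rho)$.

*The map.* Let $[\,\cdot\,]_0^1$ denote clipping to $[0,1]$, and define the switch

$$
\chi(x)=\Big[4-12\min_i|x-q_i|\Big]_0^1\;\Big[\tfrac2a\operatorname{dist}(x,H)-1\Big]_0^1 .
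$$

It vanishes outside the disjoint balls $B(q_i,1/3)$ and within distance $a/2$ of $H$. For a constant $K\ge64A$ chosen below, put $\varphi_0=W-K(1+\rho^2)$. Set $\varphi=\chi\cdot(i+1)+(1-\chi)\varphi_0$ on $B(q_i,1/3)$ and $\varphi=\varphi_0$ elsewhere. Finally, define

$$
\tau=\frac{(\rho-1)_+^2}{\Lambda^2},\qquad
\Gamma(t,\tau)=\int_0^1\gamma(t-v\tau)\,dv,\qquad
g_0(x)=\Gamma(\varphi(x),\tau(x)).
$$

For $\tau>0$, we have $\partial_t\Gamma=(\gamma(t)-\gamma(t-\tau))/\tau$ and $\partial_\tau\Gamma=(\gamma(t-\tau)-\Gamma)/\tau$. By (5), both have norm at most

$$
\Lambda\min\{1,\tau^{-1/2}\}\le3\Lambda^2/(1+\rho),
$$

and the same local Lipschitz bound holds at $\tau=0$. The local Lipschitz constants of $\varphi$ and $\tau$ are at most $CK(1+\rho)$, since $|i+1-\varphi_0|\le CK$ on $B(q_i,1/3)$ by (6). So $g_0$ is $CK\Lambda^2$-Lipschitz.

Obtain $g$ by mollifying $g_0$ with a radius at most $a/4$, small enough that $|g-g_0|\le a/4$. Its values lie in the convex hull of the curve, hence in $B_{3R/2}$. For $|x|\ge3R/2-1$ and large $R$, we have $\rho\ge|x|/4$ and $W\le4A|x|^2\le K\rho^2$. There $\varphi<0$ and $g_0=0$, so $g$ vanishes outside $B_{3R/2}$.

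*The drift inequality.* For all $x$ and $e$,

$$
W(g_0(x)+e)\le\big(W(x)-K\mathbf 1\{\chi(x)=0\}\big)_++3A+8A|e|^2 .\tag{7}
$$

This follows from (6) in each of three cases.

* If $\chi(x)>0$, then $\tau=0$, $g_0=\gamma(\varphi)$ and $\varphi\le W+3A$.
* If $\chi(x)=0$ and $\varphi\le0$, then $g_0=0$.
* If $\chi(x)=0$ and $\varphi>0$, then $|g_0-\gamma(\varphi)|\le\Lambda\sqrt\tau\le\rho$. The left side of (7) is at most $W-K-K\rho^2+8A\rho^2+8A|e|^2$.

*Property 1.* On $B_{a/2}$ we have $\chi=0$ and $W<K$, so $g$ vanishes for $|x|\le a/4$. If $\rho(x)\le1$, then $g_0(x)$ lies on the curve, so $\rho(g(x))\le a/4$ and $\chi(g(x))=0$. An orbit of $g$ therefore has $\chi>0$ at most once. At all other times, (7) gives $W(g(x))\le(W(x)-K)_++4A$. Eventually $W\le K$ and $\chi=0$. Then $g_0=0$, and two further steps reach the origin.

*Property 2.* Write $W_t=W(X_t)$ and $I_t=\mathbf 1\{\chi(X_t)=0\}$. Since $|X_{t+1}-g_0(X_t)|^2\le2+2|\xi_t|^2$, two applications of (7) give

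$$
W_{t+2}\le(W_t-KI_{t+1})_++Z_t,\qquad Z_t=38A+16A(|\xi_t|^2+|\xi_{t+1}|^2).
$$

Given $X_t$, the first coordinate of $X_{t+1}$ falls within $a/2$ of an integer with probability at least $p=a(2\pi)^{-1/2}e^{-1/(2\sigma_0^2)}$. In that event $I_{t+1}=1$. Fix

$$
K=\max\{64A,\;(\mathbb EZ_0+1)/p\}.
$$

Then $U_t=Z_t-KI_{t+1}$ has conditional mean at most $-1$. Moreover $|U_t|\le Z_t+K$, which has a fixed law with a finite exponential moment. Using $e^u\le1+u+u^2e^{|u|}$, we find $\theta=\theta(D,a,\sigma_0)\in(0,1)$ with $\mathbb E[e^{\theta U_t}\mid X_t]\le1-\theta/2$ and $\mathbb Ee^{\theta Z_t}<\infty$. Hence

$$
\mathbb Ee^{\theta W_{t+2}}\le(1-\theta/2)\,\mathbb Ee^{\theta W_t}+C .
$$

Also $\mathbb Ee^{\theta W_1}\le Ce^{\theta W_0}$ and $W_0\le4A|X_0|^2$. So $\mathbb Ee^{\theta W_t}\le C$ in both cases of Property 2. Markov's inequality and (6) give the bound $Ce^{-\theta R^2/(2\Lambda^2)}$, and $R^2/\Lambda^2\asymp\Psi_D(R)$.

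*Property 3.* If $e$ satisfies the stated bounds, then $\chi=1$ and $\tau=0$ on $B(q_i+e,a/4)$. Thus $g(q_i+e)=q_{\min\{i+1,n\}}$. Since $Y_1=q_0+e_0$, induction shows that $|Y_t-q_n|\le1/8$ for all $t>n$. Finally, $|q_n|\ge R+1$ and $n\le CR^2$. ■

To realize $g$, the controller must be able to place the predicted mean.

**Definition 9** *A GP model is* fully actuated *with parameters $(R,\sigma,\kappa,\ell)$ if there is a smooth $\kappa$-Lipschitz map $u\colon B_{2R}\times B_{2R}\to\mathbb R^F$ with $\mu(x,u(x,y))=y$, such that the error $e(x,y)=f(x,u(x,y))-y$ satisfies*

$$
\sigma\le\operatorname{sd}e_j(v)\le\kappa\sigma,\qquad
\operatorname{sd}\big(e_j(v)-e_j(v')\big)\le\sigma|v-v'|/\ell
$$

*for all outputs $j$ and all $v,v'\in B_{2R}\times B_{2R}$.*

Here $\operatorname{sd}$ denotes the posterior standard deviation, and $\ell$ plays the role of a posterior correlation length.

**Theorem 10** *For $D\ge1$, $\kappa\ge1$ and $0<\delta<1$, there are $c,C>0$ with the following property. Every fully actuated GP model with $C\sigma\le R\le c\ell$ admits a smooth controller on $B_{2R}$, with arbitrary measurable values elsewhere, such that:*

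1. *On $B_{2R}$, both $\pi$ and $m$ have Lipschitz constant at most $C$, or $C\log^2r$ if $D=2$.*
2. *The origin is asymptotically stable for the mean dynamics and attracts all of $B_{2R}$.*
3. *For every $T$, the origin is $(\lambda,T)$-certified with $\lambda=Te^{-c\Psi_D(r)}$.*
4. *With posterior probability at least $1-\delta$, the closed-loop model error is at most $C\sigma$ on $B_{2R}$, and yet the sample dynamics from the origin satisfies $Y_t\notin Q$ for all $t\ge Cr^2$.*

**Proof** Choose $a_0\le1$ and $b_0\ge2\kappa$, depending only on $D,\kappa,\delta$, such that $2a_0\sigma\le|e_j(0)|\le b_0\sigma/2$ for all $j$ with probability at least $1-\delta/2$. Dudley's entropy bound (Vershynin, 2018, Section 8.1) and the increment bound in Definition 9 give

$$
\mathbb E\sup_v|e_j(v)-e_j(0)|\le C(D)\,\sigma R/\ell .
$$

If $R/\ell$ is small enough, all these suprema are at most $a_0\sigma$ with probability at least $1-\delta/2$. On the intersection of the two events, each $e_j$ has constant sign and satisfies $a_0\sigma\le|e_j|\le b_0\sigma$.

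Measure states in units of $8\sqrt D\,b_0\sigma$. In these units, the errors and standard deviations meet the conditions of Lemma 8 with $a=a_0/(16\sqrt Db_0)$ and $\sigma_0=1/(8\sqrt Db_0)$. The radius of $Q$ becomes $\sigma_0r$. Take the map $g$ from that lemma, return to the original units, and set

$$
\pi(x)=u(x,g(x)).
$$

Then $m=g$ on $B_{2R}$, which gives Statements 1 and 2. On the event above, $Y_t$ remains in $B_{2R}$, so Property 3 of the lemma gives Statement 4.

For Statement 3, replace $m$ by $g$ and $S$ by $\sigma I$ outside $B_{2R}$. This *modified chain* agrees with the original one until it first leaves $B_{2R}$. Apply Property 2 to it and take a union bound over $t\le T$. ■

For horizons up to $e^{c\Psi_D(r)/2}$, the certified exponent is still of order $\Psi_D(r)$. This matches Theorems 6 and 7 up to constant factors. For $D\ne2$, those theorems can be applied with a constant $\beta$. For $D=2$, the gain $C\log^2r$ requires only $\beta=O(\sqrt{\log\log r})$ in (4), and then $\beta^2\Psi_2(r/\beta)\asymp\Psi_2(r)$.

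## 5. Evaluation on a Squared Exponential Model

We now verify the assumptions for a standard GP with fixed hyperparameters. For this model, the certificate also extends to infinite horizons.

Let $F=D\ge3$ and consider the plant

$$
f^*(x,u)=u\,e^{-(|x|^2+|u|^2)/2}.
$$

Use a zero-mean prior, the kernel $k(z,z')=e^{-|z-z'|^2/2}$ and a fixed $\sigma_n^2>0$. The targets are the exact values of $f^*$ on the regular $N$-point grid of $[-1,1]^{2D}$.

**Theorem 11** *Fix $0<\delta<1$. For all sufficiently fine grids, there are a radius $R=N^{-o(1)}$ and a smooth controller on $\mathbb R^D$, with Lipschitz constant bounded independently of $N$, such that:*

1. *The origin is globally asymptotically stable for the mean dynamics.*
2. *From the origin, $\sup_t\mathbb P\{X_t\notin Q\}\le\exp(-N^{1-o(1)})$. The limiting distribution satisfies the same bound.*
3. *With posterior probability at least $1-\delta$, the sample dynamics from the origin is outside $Q$ at all times after $O(N)$ steps.*

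**Proof** Constants may depend on $D,\delta,\sigma_n$. Let $\varepsilon_N$ be the largest posterior standard deviation of a value or first partial derivative of $f_j$ on $[-\frac12,\frac12]^{2D}$. By (F2), $\varepsilon_N\ge cN^{-1/2}$.

For an upper bound, fix an integer $p>D$ and let $h\asymp N^{-1/(2p)}$ be a multiple of the grid spacing. The grid splits into order $Nh^{2D}$ disjoint subgrids of spacing $h$. On each, use tensor polynomial interpolation of degree $p$ on a stencil around the query point. For values and first derivatives, Taylor's theorem in mean square bounds the interpolation error by $O(h^p)$, and the noise contributes variance $O(h^{-2})$. Averaging over the subgrids and applying (F1) gives

$$
\varepsilon_N^2\le C_p\big(h^{2p}+N^{-1}h^{-2D-2}\big).
$$

As $p$ is arbitrary, $\varepsilon_N=N^{-1/2+o(1)}$.

Each $f_j^*$ is a first derivative of $k(\cdot,z')$ at $z'=0$ and has norm one in $\mathcal H$. By (F3), $\mu\to f^*$ in $C^1$ near the origin. Hence $\|\partial_u\mu-I\|\le1/2$ and $\|\partial_x\mu\|\le1$ on a fixed neighborhood of the origin for large $N$. By symmetry, $\mu$ is odd in $u$, so $\mu(x,0)=0$ for every $x$. The contraction principle and the implicit function theorem now give a smooth $4$-Lipschitz solution $u(x,y)$ of $\mu(x,u)=y$ on a fixed neighborhood, with $u(x,0)=0$.

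Let $2\sigma$ be the posterior standard deviation at the origin, so $cN^{-1/2}\le\sigma\le\varepsilon_N$. The increment bound in Definition 9 holds with $\ell=\sigma/(C\varepsilon_N)$. For $R=c\ell$ with small $c$, it also shows that the standard deviations lie in $[\sigma,3\sigma]$. Theorem 10 therefore applies with

$$
\kappa=4,\qquad R=N^{-o(1)},\qquad r\asymp1/\varepsilon_N .
$$

Since $r^2=O(N)$, this gives Statement 3. The controller vanishes for $3R/2\le|x|<2R$, and we extend it by zero. Then $m=g$ on all of $\mathbb R^D$, which gives Statement 1.

From inside $B_{2R}$, the resampled chain leaves this ball in one step with probability at most $Ce^{-cr^2}$, because $|g|\le3R/2$. From outside, the next state has mean zero and standard deviations at most one, so it returns with probability at least $cR^D$. By induction,

$$
\mathbb P\{X_t\notin B_{2R}\}\le CR^{-D}e^{-cr^2}\qquad\text{for all }t.
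$$

Put $t_1=\lceil Cr^2\rceil$. For $t\le t_1$, use Theorem 10. For $t>t_1$, couple $X$ on $[t-t_1,t]$ with the modified chain from the proof of that theorem. The two agree unless $X$ is outside $B_{2R}$ at some time in this interval. Property 2 of Lemma 8 yields

$$
\mathbb P\{X_t\notin Q\}\le C(1+t_1R^{-D})e^{-cr^2}=\exp(-N^{1-o(1)}).
$$

The law of $X_t$ converges in total variation to a unique invariant distribution (Vinogradska et al., 2017, Theorem 24), which inherits this bound. ■

In this example, the mean dynamics, all finite horizon probabilities and the limiting distribution indicate stability. With $\delta=0.01$, the same posterior assigns probability at least 99% to permanent failure.

## 6. Conclusion

We close by summarizing the results and their limits.

### 6.1 Summary of Contributions

For Lipschitz closed loops with predictive standard deviations of a common order, we determined the order of the exponent at which a Markov certificate at the target becomes a guarantee against fixed model errors. It is $r$ on the line, $r^2/\log^2r$ in the plane, and $r^2$ in higher dimensions. The planar order comes from a sharp packing bound for spread sequences. Matching examples exist for every fully actuated GP model whose target region is large compared with $\sigma$ and small compared with the posterior correlation length.

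### 6.2 Discussion and Next Steps

Our examples do not contradict Vinogradska et al. (2017), whose probabilistic theorems concern the resampled chain. They show how strong those guarantees must be before they can be read, for general differentiable controllers, as statements about a fixed posterior sample.

The constants are not optimized, and the controllers are designed to fail. Their gains are controlled, but their higher derivatives are not bounded uniformly in $r$. Narrower controller classes may have lower thresholds. In the plane, we proved sharpness with gain $O(\log^2r)$ and leave constant gain open. For $D\ge3$, the critical coefficient of $r^2$ lies between a positive constant and $1/4$, and we have not determined it. Systems that combine a fixed model error with process noise are a natural next case.
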